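# Dense null spaces of sparse well-conditioned matrices and the limits of LSQR-based null space computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's LSQRNS algorithm represents an $n$-dimensional null space in $\mathbb R^N$ by a dense array of $Nn$ numbers. We determine how far this can be reduced for matrices with at most $d$ nonzeros per row and column and with condition number at most $\kappa$, measured on the nonzero singular values. Fix $d\ge4$ and any $\kappa$ above an absolute constant, and put $\gamma=\kappa\log d$. For every sufficiently large $N$, we construct such a matrix of nullity $N^{1-O(1/\gamma)}$ whose null vectors all satisfy $\|x\|_1\ge\frac25\sqrt N\|x\|_2$. For fixed $\varepsilon<2/5$, every vector whose angle to this null space has sine at most $\varepsilon$ then has $\Omega(N)$ nonzeros. Hence any algorithm that writes out an approximate basis needs $\Omega(Nn)$ storage and time. Conversely, every matrix in the class has an approximate basis, not necessarily orthonormal, with $O(N^{2-1/(\gamma+1)})$ nonzeros. The worst-case size of a sparsest approximate null space basis is therefore $N^{2-\Theta(1/(\kappa\log d))}$ as $N\to\infty$.

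**Key words.** null space, sparse basis, LSQR algorithm, condition number, lower bound, Euclidean section

**MSC codes.** 65F50, 65F10, 15A03, 46B07

## 1. Introduction

When a large sparse matrix $A\in\mathbb R^{M\times N}$ has a large nullity $n$, a basis for its null space $\mathcal N(A)$ can occupy far more memory than $A$ itself. This happens, for instance, with boundary matrices in computational topology. For such problems the size of the output can dominate the cost.

Coleman and Pothen [5] show that finding a sparsest exact basis is NP-hard. They, and Gilbert and Heath [12], design direct methods that aim at sparse bases. Iterative methods return dense approximate bases instead. Kressner and Shao [22] use a small-block Lanczos process. Huang [17] obtains one null vector as an LSQR residual (LSQRNV) and an orthonormal basis by deflation (LSQRNS). The convergence rate is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the ratio of the extreme nonzero singular values. LSQRNS keeps only a few work vectors, so almost all of its memory goes to the $Nn$ entries of the basis. The test matrix Franz11 in [17] has $\kappa=6.85$ and $3.3\times10^5$ nonzeros, while its computed basis has $2.8\times10^8$ entries. Lower bounds on matrix-vector products, such as those in [7], do not tell whether this cost is necessary, since they do not apply to algorithms that read the entries of $A$.

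There is good reason to expect savings. A few LSQRNV steps from a coordinate vector give a sparse vector, and a small $\kappa$ makes a few steps effective. This is the mechanism behind the decay of spectral projectors [2].

The closest results on sparse approximate null vectors come from the study of Euclidean sections, that is, subspaces on which $\|x\|_1\ge c\sqrt N\|x\|_2$. Building on [13], Guruswami, Lee, and Wigderson [14] realize such sections as null spaces of matrices with $N^\delta$ nonzeros per row, as do Indyk and Szarek [20]. Their constant $c$ decays exponentially in $1/\delta$. Guruswami, Manohar, and Mosheiff [15] study random sign matrices with a bounded number of nonzeros per row and with $n$ proportional to $N$. These matrices are well conditioned and do have sparse approximate null vectors; density is forced only when the required error is polynomially small in $N$. The same authors [16] rule out sparse restricted isometries in the proportional regime.

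In this paper we ask how large the nullity can be if $d$, $\kappa$, and the accuracy are all fixed and every approximate null vector is still dense. Here $d$ bounds the number of nonzeros in each row and column. Let $\gamma=\kappa\log d$. For $d\ge4$, $\kappa$ above an absolute constant, a fixed bound $\varepsilon<2/5$ on the sine of the error angle, and large $N$, we prove three results.

1. The null space can be a Euclidean section of dimension $N^{1-O(1/\gamma)}$ (Theorem 4.3). On these matrices the $Nn$ storage of LSQRNS is optimal up to a constant factor among all algorithms that write out a basis.
2. This dimension is best possible up to the constant in the exponent. For $n$ much larger than $N^{1-2/\gamma}$, LSQRNV itself produces an approximate null vector with $o(N)$ nonzeros (Theorem 2.1).
3. A sparsest approximate basis has $N^{2-\Theta(1/\gamma)}$ nonzeros in the worst case (Theorem 4.4).

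To our knowledge, no Euclidean section of dimension $N^{1-\delta}$, with $\delta$ small, was previously known to be the null space of a matrix with both $d$ and $\kappa$ bounded. The absolute constants in our construction are large, so the lower bounds are asymptotic. They make no prediction for a particular matrix such as Franz11.

The construction starts from the history states of Feynman and Kitaev [21], placed on a general graph as in [1]. Attach an orthogonal matrix $U_v\in\mathbb R^{n\times n}$ to each vertex $v$ of a connected graph, and impose $x_{v'}=U_{v'}U_v^Tx_v$ on each edge. The solutions are the vectors $(U_vg)_v$, and the condition number is that of the incidence matrix of the graph. We need the graph to be an expander with few vertices, the products $U_{v'}U_v^T$ along edges to be sparse, and $U_vg$ to be spread out for every $g$ and a typical $v$. Indyk [19] and Fawzi, Hayden, and Sen [9] obtain the last property by alternating unbiased bases with randomness extractors. We follow their scheme. The new step is to carry it out with transforms that change slowly along an expander.

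Section 2 proves the upper bounds. Section 3 builds the orthogonal transforms. Section 4 assembles the matrices and derives the lower bounds, and section 5 states what remains open.

## 2. Sparse null vectors and bases

Throughout, $\|\cdot\|$ is the 2-norm, $\operatorname{nnz}$ counts nonzero entries, $\log$ is the natural logarithm, and arithmetic is exact. For $d\ge2$ and $\kappa>1$, let $\mathcal A(N,d,\kappa)$ be the set of nonzero real matrices with $N$ columns, at most $d$ nonzeros in each row and column, and a ratio of at most $\kappa$ between the largest and smallest nonzero singular values. Put $\gamma=\kappa\log d$.

Let $P$ be the orthogonal projector onto $\mathcal N(A)$, and let $0<\varepsilon<1$. A vector $x\ne0$ is an *$\varepsilon$-null vector* if
$$\sin\angle(\mathcal N(A),x)=\|(I-P)x\|/\|x\|\le\varepsilon .$$
A matrix $X\in\mathbb R^{N\times n}$ of rank $n=\dim\mathcal N(A)$ is an *$\varepsilon$-basis* if every nonzero vector in its range is an $\varepsilon$-null vector. A vector accepted by the stopping test $\|Ax\|\le\tau\|A\|\|x\|$ of [17] is a $\kappa\tau$-null vector when $\kappa\tau<1$.

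The $i$th LSQRNV iterate from $y$ is the shortest vector of the form $\psi(A^TA)y$ with $\deg\psi\le i$ and $\psi(0)=1$. The Chebyshev polynomial $\widehat\psi_i$ for the nonzero spectrum of $A^TA$, normalized by $\widehat\psi_i(0)=1$, satisfies
$$\|\widehat\psi_i(A^TA)-P\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^i\le2e^{-2i/\kappa}.\tag{2.1}$$
Each column of $A$ shares a row with at most $d(d-1)<d^2$ other columns. Therefore
$$\operatorname{nnz}\big(\psi(A^TA)e_j\big)\le d^{2i}\qquad\text{whenever }\deg\psi\le i.\tag{2.2}$$

**Theorem 2.1.** *Let $A\in\mathcal A(N,d,\kappa)$ have nullity $n\ge1$, and let $i=\lceil\frac\kappa4\log\frac{4N}{n\varepsilon^2}\rceil$. For some $j$, the LSQRNV iterate $x_i$ from $y=e_j$ is an $\varepsilon$-null vector with*
$$\operatorname{nnz}(x_i)\le d^2\Big(\frac{4N}{n\varepsilon^2}\Big)^{\gamma/2}.\tag{2.3}$$

*Proof.* Since $P$ has trace $n$, some $j$ has $\|Pe_j\|^2\ge n/N$. All vectors $\psi(A^TA)e_j$ with $\psi(0)=1$ have the same projection $Pe_j$. The minimality of $x_i$ and (2.1) thus give
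$$\|(I-P)x_i\|\le2e^{-2i/\kappa}\le\varepsilon\sqrt{n/N}\le\varepsilon\|x_i\|.$$
The bound (2.3) follows from (2.2). ∎

To obtain a whole basis we select columns of an approximate projector, an idea also used in [6]. A selection of $n$ columns may be badly conditioned, so we select fewer and complete them with dense vectors. We use the restricted invertibility theorem in the form of Spielman and Srivastava [26]: if $W\in\mathbb R^{N\times n}$ has orthonormal columns and $1\le k<n$, then some $k$ rows of $W$ form a matrix whose $k$th singular value is at least $(1-\sqrt{k/n})\sqrt{n/N}$.

**Theorem 2.2.** *Every $A\in\mathcal A(N,d,\kappa)$ of positive nullity has an $\varepsilon$-basis $X$ with*
$$\operatorname{nnz}(X)\le(d^2+2)\,N\,(4N/\varepsilon)^{1-1/(\gamma+1)}.$$

*Proof.* Put $t=(4N/\varepsilon)^{\gamma/(\gamma+1)}$ and $r=\lceil t\rceil\le2t$. If $r\ge n$, any exact basis will do. Otherwise, apply restricted invertibility to an orthonormal basis of $\mathcal N(A)$ with $k=n-r$. It gives a matrix $J$, consisting of $k$ columns of the identity, such that
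$$\|PJa\|\ge\frac r{2n}\sqrt{\frac nN}\,\|a\|\ge\frac r{2N}\|a\|\qquad\text{for all }a.$$
Let $i=\lceil\frac\kappa2\log\frac{4N}{\varepsilon r}\rceil$ and $Y=\widehat\psi_i(A^TA)J$, so that $PY=PJ$. Let the $r$ columns of $Z$ form a basis for the orthogonal complement of the range of $PJ$ in $\mathcal N(A)$. Then $X=[Y,Z]$ has rank $n$. For $x=Ya+Zb$, (2.1) gives
$$\|(I-P)x\|\le\frac{\varepsilon r}{2N}\|a\|\le\varepsilon\|PJa\|\le\varepsilon\|x\|.$$
Finally, (2.2) gives $\operatorname{nnz}(X)\le Nd^2(4N/(\varepsilon r))^\gamma+rN\le(d^2+2)Nt$. ∎

For fixed $d$, $\kappa$, and $\varepsilon$, a dense basis is thus wasteful when $n$ is proportional to $N$. The next two sections show that the exponents in both theorems have the right order in $\gamma$.

## 3. Flat families of Walsh transforms

Let $E$ be a $D$-dimensional vector space over $\mathbb F_2$ with a nondegenerate symmetric pairing $\xi\cdot z$. The Walsh matrix $H=2^{-D/2}((-1)^{\xi\cdot z})_{\xi,z\in E}$ is symmetric and orthogonal. Changing the pairing only permutes its rows. For $\varphi:E\to\mathbb F_2$, put
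$$\Lambda_\varphi=\operatorname{diag}\big((-1)^{\varphi(z)}\big),\qquad U_\varphi=H\Lambda_\varphi .$$
We call $\varphi$ *quadratic* if $\varphi(0)=0$ and $\partial\varphi(y,z)=\varphi(y+z)+\varphi(y)+\varphi(z)$ is bilinear. The *width* of $\varphi$ is the least number of $\mathbb F_2$-linear forms whose values determine $\varphi$. Width is subadditive and does not increase under linear substitutions. Expectations over finite sets and multisets are uniform.

An *expanding pair* $(\Omega,S)$ consists of a finite $\mathbb F_2$-vector space $\Omega$ and a finite nonempty multiset $S$ of its elements such that
$$0\le\mathrm E_{s\in S}\,\chi(s)\le\tfrac12\qquad\text{for every nontrivial character }\chi\text{ of }\Omega.\tag{3.1}$$
If $(\Omega,S)$ and $(\Omega',S')$ are expanding pairs, then so is $(\Omega\times\Omega',S\times S')$.

A *family* on $E$ is an expanding pair together with quadratic functions $\varphi_w$ on $E$, one for each $w\in\Omega$. It has three parameters.

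- Its *cost* is $\log_2(|\Omega||S|)$.
- Its *width* is the largest width of $\varphi_{w+s}+\varphi_w$ over $w\in\Omega$ and $s\in S$.
- It is *$c$-flat* if $\mathrm E_w\|U_{\varphi_w}x\|_1\ge c\,2^{D/2}\|x\|$ for all $x\in\mathbb R^E$.

In section 4 the cost will control $N/n$, and the width will control $\gamma$. We aim at constant flatness, width $O(L)$, and cost $O(D/L)$ for any fixed $L$.

### 3.1. Bilinear forms with rank-one steps

Let $q=256$ and $F=\mathbb F_q$. Let $\operatorname{tr}:F\to\mathbb F_2$ be the trace, and let $\circ$ denote the entrywise product. On $F^k$ we use the pairing $\xi\cdot z=\operatorname{tr}(\xi^Tz)$.

Garcia and Stichtenoth [11] prove that for each $h=16^j$, $j\ge1$, there is a function field over $F$ with genus less than $h$ and at least $15h$ rational places. The next lemma rests on the multiplication property of the associated codes; see [4, 23] for that idea.

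**Lemma 3.1.** *For each $r\ge1$ there is an $F$-linear map $\lambda:F^r\to F^T$, with $T\le128r$, such that $\lambda(a)$ has at most $T/4$ zero entries when $a\ne0$. There are also an expanding pair $(\Omega_r,S_r)$ with $\log_2(|\Omega_r||S_r|)\le1280r$, and $F$-bilinear forms $\langle\cdot,\cdot\rangle_w$ on $F^r$ that depend additively on $w\in\Omega_r$, with the following properties.*

*(i) For $s\in S_r$, the form $\langle\cdot,\cdot\rangle_s$ has rank at most one.*

*(ii) For each $\alpha\in F^r$ there is $\iota(\alpha)\in\Omega_r$ with $\langle a,b\rangle_{\iota(\alpha)}=\sum_{t=1}^r\alpha_ta_tb_t$.*

*(iii) For nonzero $a,b$ and uniform $w$, the value $\langle a,b\rangle_w$ is uniform in $F$.*

*Proof.* Take the smallest $h=16^j\ge r$ with $j\ge1$, and put $T=8h\le128r$. In the function field above, fix distinct rational places $P_\infty,P_1,\dots,P_T$. Let $\mathcal C_1$ and $\mathcal C_2$ be the images in $F^T$ of the Riemann–Roch spaces $\mathcal L(2hP_\infty)$ and $\mathcal L(4hP_\infty)$ under evaluation at $P_1,\dots,P_T$.

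Nonzero functions in these spaces have at most $2h=T/4$ and $4h=T/2$ zeros, respectively. In particular, evaluation is injective, and the Riemann–Roch theorem gives $\dim\mathcal C_1>h\ge r$. After reordering the places, we can choose a linear map $\lambda:F^r\to\mathcal C_1$ with $\lambda_t(a)=a_t$ for $t\le r$.

Products of words of $\mathcal C_1$ lie in $\mathcal C_2$. Let $\Omega_r$ be the $F$-dual of $\mathcal C_2$, let $\mathrm{ev}_t\in\Omega_r$ be the $t$th coordinate functional, and define
$$\langle a,b\rangle_w=w\big(\lambda(a)\circ\lambda(b)\big),\qquad S_r=(c\,\mathrm{ev}_t)_{c\in F,\ 1\le t\le T}.$$
Then $\log_2(|\Omega_r||S_r|)\le8T+8+\log_2T\le10T$. The nontrivial characters of $\Omega_r$ are $w\mapsto(-1)^{\operatorname{tr}w(f)}$ with $0\ne f\in\mathcal C_2$. The mean of such a character over $S_r$ is the fraction of zero entries of $f$, which proves (3.1).

Property (i) holds because $\langle a,b\rangle_{c\,\mathrm{ev}_t}=c\lambda_t(a)\lambda_t(b)$. For (ii), take $\iota(\alpha)=\sum_{t\le r}\alpha_t\mathrm{ev}_t$. Property (iii) holds because $\lambda(a)\circ\lambda(b)\ne0$. ∎

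### 3.2. The initial family

We begin with a family of constant width and cost $O(D)$. Its flatness follows from Rudin's fourth-moment argument [25].

**Lemma 3.2.** *For each $D\ge1$, there is a $3^{-1/2}$-flat family on $\mathbb F_2^D$ of width at most $16$ and cost at most $163840D$.*

*Proof.* Restrict the map $\lambda:F^D\to F^T$ of Lemma 3.1 to $\mathbb F_2^D$. Use the pair $(\Omega_T,S_T)$ and set
$$\varphi_w(z)=\operatorname{tr}\langle\lambda(z),\lambda(z)\circ\lambda(z)\rangle_w .$$
Squaring is $\mathbb F_2$-linear, so $\varphi_w$ is quadratic. For $s\in S_T$, property (i) shows that $\varphi_{w+s}+\varphi_w=\varphi_s$ is determined by two $\mathbb F_2$-linear maps into $F$, that is, by 16 linear forms. The cost is at most $1280T\le163840D$.

Let $\|x\|=1$. A uniform $w$ can be sampled as $w^\circ+\iota(\alpha)$, with $w^\circ$ and $\alpha\in F^T$ uniform and independent. Fix $w^\circ$ and put $x^\circ=\Lambda_{\varphi_{w^\circ}}x$. Then
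$$f(\alpha,\xi):=2^{D/2}(U_{\varphi_w}x)(\xi)=\sum_zx^\circ(z)\,(-1)^{\xi\cdot z+\sum_t\operatorname{tr}(\alpha_t\lambda_t(z)^3)},$$
and $\mathrm E f^2=1$ for uniform $(\alpha,\xi)$.

In the expansion of $\mathrm Ef^4$, averaging over $\xi$ leaves only quadruples of the form $(z,z+y,z+y',z+y+y')$. In characteristic two, the sum of $\lambda_t(\cdot)^3$ over such a quadruple equals $\lambda_t(y)\lambda_t(y')\lambda_t(y+y')$. Averaging over $\alpha$ forces this product to vanish for every $t$. If $y$, $y'$, and $y+y'$ are all nonzero, it vanishes for at most $3T/4$ indices. Hence only quadruples made of two equal pairs remain, and $\mathrm Ef^4\le3$.

Hölder's inequality $\mathrm Ef^2\le(\mathrm E|f|)^{2/3}(\mathrm Ef^4)^{1/3}$ now gives $\mathrm E|f|\ge3^{-1/2}$. This is the asserted flatness. ∎

### 3.3. Dimension reduction

The squared entries of a unit vector form a probability distribution. Our next aim is to make a fixed fraction of the bits of this distribution nearly uniform at a small cost. We first treat a single block.

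Let $L\ge1$ be an integer, let $m$ be a positive multiple of 4, and put $r=Lm$ and $p=r/4$. Write an element of $F^{2r}$ as $z=(a_{ik},b_{ik})$ with $1\le i\le L$ and $1\le k\le m$. For $\alpha\in F^m$, define
$$\theta_\alpha(z)=\sum_{k=1}^m\operatorname{tr}\Big(\alpha_k\sum_{i=1}^La_{ik}b_{ik}\Big).$$
For $v\in\Omega_{2r}$, let $B_v$ be the leading $p\times(2r-p)$ block of the matrix of $\langle\cdot,\cdot\rangle_v$. Split $\xi\in F^{2r}$ as $(\xi',\xi'')$ with $\xi'\in F^p$, and define
$$h_v(\xi)=\xi'+B_v\xi''.$$
Hash functions of this shape appear in [8]. If $\xi''\ne0$, property (iii) shows that every nonzero $F$-linear functional of $B_v\xi''$ is uniform, so $B_v\xi''$ itself is uniform. Consequently,
$$\Pr_v\big[h_v(\xi)=h_v(\tilde\xi)\big]\le q^{-p}\qquad\text{for }\xi\ne\tilde\xi.\tag{3.2}$$

For a probability distribution $\pi$ on a finite set, let $\Delta(\pi)$ be its total variation distance from the uniform distribution. We write $h_v\pi$ for the image of a measure $\pi$ under $h_v$.

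**Lemma 3.3.** *Let $Y$ be a real matrix with rows indexed by $F^{2r}$ and with $\|Y\|_F=1$. Let $\pi_\alpha(\xi)$ be the squared norm of row $\xi$ of $U_{\theta_\alpha}Y$. Then $\mathrm E_{\alpha,v}\,\Delta(h_v\pi_\alpha)\le2^{1-m}$.*

*Proof.* Let $Z_\alpha=\{\xi:\pi_\alpha(\xi)>q^{-r/2}\}$, so that $|Z_\alpha|\le q^{r/2}$. Let $V_\alpha$ consist of the rows of $U_{\theta_\alpha}$ indexed by $Z_\alpha$. The matrix $\sum_\alpha V_\alpha^TV_\alpha$ has the same norm as the symmetric block matrix $(V_\alpha V_{\alpha'}^T)_{\alpha,\alpha'}$. Bounding that norm by block row sums gives
$$\mathrm E_\alpha\,\pi_\alpha(Z_\alpha)=\mathrm E_\alpha\|V_\alpha Y\|_F^2\le\|\mathrm E_\alpha V_\alpha^TV_\alpha\|\le\max_\alpha\mathrm E_{\alpha'}\|V_\alpha V_{\alpha'}^T\|.$$

The matrix $U_{\theta_\alpha}U_{\theta_{\alpha'}}^T=H\Lambda_{\theta_{\alpha+\alpha'}}H$ is a Kronecker product of $m$ factors. The $k$th factor is the identity if $\alpha_k=\alpha'_k$. Otherwise its entries have the form
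$$q^{-2L}\sum_{a,b\in F^L}(-1)^{\operatorname{tr}((\alpha_k+\alpha_k')a^Tb+\eta^Ta+\zeta^Tb)}=\pm q^{-L},$$
because the sum over $a$ vanishes for all but one $b$.

If $\alpha$ and $\alpha'$ differ in at least $3m/4$ positions, it follows that $\|V_\alpha V_{\alpha'}^T\|\le q^{r/2}q^{-3r/4}\le4^{-m}$. In the remaining case the norm is at most one, and this case has probability at most $2^mq^{-m/4}=2^{-m}$ over $\alpha'$. Thus
$$\mathrm E_\alpha\,\pi_\alpha(Z_\alpha)\le2^{-m}+4^{-m}.\tag{3.3}$$

The rest is the leftover hash argument [18]. Fix $\alpha$, let $\pi'$ be the restriction of $\pi_\alpha$ to the complement of $Z_\alpha$, and let $\mu$ be its mass. By (3.2),
$$\mathrm E_v\sum_{u\in F^p}\big((h_v\pi')(u)-\mu q^{-p}\big)^2\le\sum_\xi\pi'(\xi)^2\le q^{-r/2}.$$
By the Cauchy–Schwarz inequality, the corresponding expected $\ell_1$ distance is at most $q^{p/2-r/4}=2^{-r}\le2^{-m}$. Hence $\mathrm E_v\Delta(h_v\pi_\alpha)\le2^{-m-1}+\pi_\alpha(Z_\alpha)$. Averaging over $\alpha$ and using (3.3) completes the proof. ∎

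We now apply Lemma 3.3 to $L$ blocks. The blocks receive independent values of $\alpha$ but share one hash function, as in extraction from block sources [3]. Lemma 3.1 lets a single step of width $O(L)$ serve all the blocks.

**Lemma 3.4.** *Let $L\ge1$ and $D\ge320L^2$ be integers. Put $m=4\lfloor D/(64L^2)\rfloor$ and $D''=D-2L^2m$, so that $\frac78D\le D''\le\frac9{10}D$. Suppose that $\mathbb F_2^{D''}$ has a $c$-flat family of width $R$ and cost $\beta$. Then $\mathbb F_2^D$ has a $c(1-L2^{1-m})$-flat family of width at most $R+32L$ and cost at most $\beta+240D/L$.*

*Proof.* The bounds on $D''$ follow from $D/8-8L^2\le2L^2m\le D/8$. Let $r=Lm$ and $p=r/4$. Since $16Lr\le D$, we may regard $E=\mathbb F_2^D$ as the orthogonal sum of $L$ blocks $F^{2r}$ and $D-16Lr$ leftover bits.

Let $E'$ consist of the first $p$ coordinates of every block. Let $E''$ consist of all other coordinates, including the leftover bits. Then $\dim_{\mathbb F_2}E''=D''$, and we denote the given family on $E''$ by $(\Omega'',S'',\varphi''_\omega)$.

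For $z\in E$ and $1\le i\le L$, let $a_i\in F^r$ collect the entries $a_{i1},\dots,a_{im}$ of all $L$ blocks, and define $b_i$ in the same way. Put
$$\Theta_w(z)=\sum_{i=1}^L\operatorname{tr}\langle a_i,b_i\rangle_w,\qquad w\in\Omega_r.$$
Let $G_v:E''\to E'$ apply $B_v$ in each block and ignore the leftover bits, and let $G_v^T$ be its adjoint. On the product of the pairs $(\Omega_r,S_r)$, $(\Omega_{2r},S_{2r})$, and $(\Omega'',S'')$, define the quadratic functions
$$\varphi_{w,v,\omega}(z)=\Theta_w(z)+\varphi''_\omega(y),\qquad\text{where }z=(z',z'')\text{ and }y=z''+G_v^Tz'.$$

*Cost.* The cost increases by at most $3840r\le240D/L$.

*Width.* Consider a step $(s_1,s_2,s_3)$ and put $e=G_{s_2}^Tz'$. The function $\varphi_{w,v,\omega}$ changes by
$$\Theta_{s_1}(z)+(\varphi''_{\omega+s_3}+\varphi''_\omega)(y+e)+\big[\partial\varphi''_\omega(y,e)+\varphi''_\omega(e)\big].$$
The first term has width at most $16L$ by property (i), and the second has width at most $R$. Again by (i), the range of $G_{s_2}^T$ has an $\mathbb F_2$-basis $\{f_k\}$ of at most $8L$ vectors. The bracket is determined by the coordinates of $e$ in this basis and by the linear forms $\partial\varphi''_\omega(y,f_k)$. Its width is therefore at most $16L$.

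*Flatness.* Let $\|x\|=1$. Given $w$ and $v$, draw $\xi=(\xi',\xi'')\in E'\oplus E''$ with probability $(U_{\Theta_w}x)(\xi)^2$. Let $\xi^1,\dots,\xi^L$ be its blocks, and let $\nu_{w,v}$ be the distribution of
$$u=\xi'+G_v\xi''=\big(h_v(\xi^1),\dots,h_v(\xi^L)\big)\in E'.$$
We claim that
$$\mathrm E_{w,v}\,\Delta(\nu_{w,v})\le L2^{1-m}.\tag{3.4}$$

Sample $w$ as $w^\circ+\iota(\alpha)$ with $\alpha=(\alpha^1,\dots,\alpha^L)\in(F^m)^L$, and fix $w^\circ$. With $x^\circ=\Lambda_{\Theta_{w^\circ}}x$, property (ii) gives
$$U_{\Theta_w}x=\big(U_{\theta_{\alpha^1}}\otimes\cdots\otimes U_{\theta_{\alpha^L}}\otimes H\big)x^\circ .$$
The factors are orthogonal, so the distribution of $(\xi^1,\dots,\xi^{j-1})$ depends only on $\alpha^1,\dots,\alpha^{j-1}$. Condition on these two tuples. Then $\alpha^j,\dots,\alpha^L,v$ remain uniform and independent.

Given their values as well, $\xi^j$ has the distribution $\pi_{\alpha^j}$ of Lemma 3.3. Here $Y$ is the normalized slice at $(\xi^1,\dots,\xi^{j-1})$ of the vector
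$$\big(U_{\theta_{\alpha^1}}\otimes\cdots\otimes U_{\theta_{\alpha^{j-1}}}\otimes I\big)x^\circ,$$
with rows indexed by block $j$. This matrix is fixed by the conditioning. Thus the distribution of $h_v(\xi^j)$ given $\alpha,v,\xi^1,\dots,\xi^{j-1}$ is on average within $2^{1-m}$ of uniform. By convexity, the same holds when the earlier blocks are replaced by their hash values. Replacing the components of $u$ by independent uniform ones, from last to first, proves (3.4).

Now fix $w$ and $v$. For $\xi=(u+G_v\xi'',\xi'')$ we have $\xi\cdot z=u\cdot z'+\xi''\cdot y$. For each $u\in E'$, the entries of $U_{\varphi_{w,v,\omega}}x$ at these indices $\xi$ therefore form the vector $U_{\varphi''_\omega}g_u\in\mathbb R^{E''}$, where
$$g_u(y)=|E'|^{-1/2}\sum_{z'\in E'}(-1)^{u\cdot z'}(\Lambda_{\Theta_w}x)(z',\,y+G_v^Tz').$$
The same entries of $U_{\Theta_w}x$ form $Hg_u$, so $\|g_u\|^2=\nu_{w,v}(u)$. Since $g_u$ does not depend on $\omega$, the flatness of the given family yields
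$$\mathrm E_\omega\|U_{\varphi_{w,v,\omega}}x\|_1\ge c|E''|^{1/2}\sum_u\|g_u\|=c|E|^{1/2}\sum_u\sqrt{\frac{\nu_{w,v}(u)}{|E'|}}\ge c|E|^{1/2}\big(1-\Delta(\nu_{w,v})\big).$$
The last step uses $\sqrt{ab}\ge\min\{a,b\}$. Averaging over $w$ and $v$ and applying (3.4) finishes the proof. ∎

Iterating Lemma 3.4 with geometrically decreasing values of $L$ keeps both the total width and the total cost under control.

**Theorem 3.5.** *For every integer $L\ge1$ and all $D$ sufficiently large in terms of $L$, there is a $0.55$-flat family on $\mathbb F_2^D$ of width at most $10^3L$ and cost at most $2\cdot10^5D/L$.*

*Proof.* Let $J=\lceil\log L/\log(10/9)\rceil\le10L$ and $L_j=\lceil0.95^jL\rceil$. Put $D_0=D$. For $0\le j<J$, let $D_{j+1}$ and $m_j$ be the numbers $D''$ and $m$ that Lemma 3.4 assigns to $(L_j,D_j)$. Then $(7/8)^jD\le D_j\le0.9^jD$. For large $D$ all these steps are admissible, and $D_J\le D/L$.

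Start from Lemma 3.2 in dimension $D_J$ and apply Lemma 3.4 for $j=J-1,\dots,0$. The resulting width is at most $16+32(20L+J)\le10^3L$. The cost is at most
$$163840\frac DL+240\frac DL\sum_{j\ge0}\Big(\frac{0.9}{0.95}\Big)^j\le2\cdot10^5\frac DL.$$
Each $m_j$ tends to infinity with $D$, while $J$ is fixed. Hence the flatness constant $3^{-1/2}\prod_j(1-L_j2^{1-m_j})$ tends to $3^{-1/2}>0.55$. ∎

## 4. Well-conditioned matrices with dense null spaces

### 4.1. The graph

We turn an expanding pair into a graph of bounded degree by a replacement product [24]. There is an absolute constant $\mu_0\in(0,1]$ such that, for every even $K\ge4$, some 3-regular graph on $K$ vertices has second smallest Laplacian eigenvalue at least $\mu_0$. This follows from [10] for large $K$, and any connected 3-regular graph serves for the finitely many other values.

Given an expanding pair $(\Omega,S)$ and integers $t,\ell\ge1$, let $K=4t|S|$. Let $s_1,\dots,s_K$ be $4t$ copies of the list $S$. Form a graph on $\Omega\times\{1,\dots,K\}$ with two kinds of edges.

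- The *inner edges* make each set $\{w\}\times\{1,\dots,K\}$ a copy of the 3-regular graph above.
- The *cross edges* join $(w,j)$ to $(w+s_j,j)$ whenever $s_j\ne0$.

Replace each edge by a path of $\ell$ edges, and call the result $\Gamma$. Its maximum degree is at most four.

**Lemma 4.1.** *The graph $\Gamma$ is connected. The ratio of its largest and smallest nonzero Laplacian eigenvalues is at most $(C_0\ell)^2$, where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $g$ be a real function on the vertices of $\Gamma$. Let $\mathcal E$ be the sum of its squared differences over the edges of $\Gamma$. Let $\mathcal E_{\rm in}$ and $\mathcal E_{\rm cr}$ be the corresponding sums over the inner and cross edges before subdivision. The Cauchy–Schwarz inequality gives $\mathcal E_{\rm in}+\mathcal E_{\rm cr}\le\ell\mathcal E$.

Put $a(w)=\mathrm E_jg(w,j)$ and $\bar a=\mathrm E_wa(w)$. The choice of the inner edges gives
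$$\sum_{w,j}(g(w,j)-a(w))^2\le\mathcal E_{\rm in}/\mu_0 .$$
By Parseval's identity and (3.1),
$$K\sum_w(a(w)-\bar a)^2\le\sum_{w,j}(a(w+s_j)-a(w))^2\le6\mathcal E_{\rm in}/\mu_0+6\mathcal E_{\rm cr}.$$
For the last step, split each difference into three terms by inserting $g(w+s_j,j)$ and $g(w,j)$. Adding the two bounds, we get $\sum_{w,j}(g(w,j)-\bar a)^2\le(7/\mu_0)\ell\mathcal E$.

Let $v$ be an interior vertex of a subdividing path with first vertex $u$, and let $\mathcal E'$ be the contribution of this path to $\mathcal E$. Then $(g(v)-\bar a)^2\le2(g(u)-\bar a)^2+2\ell\mathcal E'$. Each $u$ starts at most four paths, so
$$\sum_{v\in\Gamma}(g(v)-\bar a)^2\le(1+8\ell)\frac7{\mu_0}\ell\mathcal E+2\ell^2\mathcal E\le\frac{65}{\mu_0}\ell^2\mathcal E .$$
Thus the second smallest Laplacian eigenvalue is at least $\mu_0/(65\ell^2)$. The largest is at most 8, and we may take $C_0=(520/\mu_0)^{1/2}$. ∎

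### 4.2. The matrix

From now on $E=\mathbb F_2^D$ carries the standard pairing. The next lemma shows that a step of small width is a short product of sparse orthogonal matrices.

**Lemma 4.2.** *Let $\varphi:\mathbb F_2^D\to\mathbb F_2$ have width at most $R$, where $1\le R\le D$, and let $k\ge1$ be an integer. Then $H\Lambda_\varphi H$ is a product of $2\lceil R/k\rceil$ orthogonal matrices, each with at most $2^k$ nonzeros in every row and column.*

*Proof.* Write $\varphi(z)=\varphi_0(Gz)$, where $G$ is invertible and $\varphi_0$ depends only on the first $R$ coordinates. Define the permutation matrix $\Pi_G$ by $(\Pi_Gx)(z)=x(Gz)$. Then $\Lambda_\varphi=\Pi_G\Lambda_{\varphi_0}\Pi_G^T$, and $H\Pi_G=\Pi H$ with $\Pi=\Pi_{G^{-T}}$. Therefore
$$H\Lambda_\varphi H=\Pi\,\big((H_R\Lambda_0H_R)\otimes I\big)\,\Pi^T,$$
where $H_R$ is the Walsh matrix on $R$ bits and $\Lambda_0$ is a diagonal sign matrix. Factor each $H_R$ into $\lceil R/k\rceil$ Walsh transforms that act on at most $k$ bits each. Absorb $\Lambda_0$ into one factor, and conjugate every factor by $\Pi$. ∎

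We can now prove the main result.

**Theorem 4.3.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $d\ge4$, $\kappa\ge\kappa_0$, and $\gamma=\kappa\log d$. Let $n$ be a power of two that is sufficiently large in terms of $d$ and $\kappa$, and let $N\ge n^{1+C/\gamma}$. Then some $A\in\mathcal A(N,d,\kappa)$ has nullity $n$ and satisfies*
$$\|x\|_1\ge\tfrac25\sqrt N\,\|x\|\qquad\text{for all }x\in\mathcal N(A).\tag{4.1}$$
*For $\varepsilon<2/5$, every $\varepsilon$-null vector of $A$ has at least $(\frac25-\varepsilon)^2N$ nonzeros, and every $\varepsilon$-basis has at least $(\frac25-\varepsilon)^2Nn$ nonzeros.*

*Proof.* Set $\kappa_0=4000C_0$ and $C=12\cdot10^5\kappa_0$, and define
$$k=\lfloor\log_2(d-1)\rfloor,\qquad L=\lfloor\kappa k/\kappa_0\rfloor,\qquad R=10^3L,\qquad\ell=2\lceil R/k\rceil+1.$$
Since $k\ge\max\{1,\frac12\log d\}$, we have $L\ge\max\{1,\gamma/(4\kappa_0)\}$. Also,
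$$C_0\ell\le\kappa/2+3C_0\le\kappa.\tag{4.2}$$
Write $n=2^D$ with $D\ge R$ large, and take the family $(\Omega,S,\varphi_w)$ of Theorem 3.5.

*Size.* The number $|\Gamma|$ of vertices of the graph in section 4.1 is proportional to $t$ and is at most $2\ell K|\Omega|$. Hence $n|\Gamma|=tN_1$, where $N_1$ does not depend on $t$. For large $n$,
$$100N_1\le800\,\ell\,n^{1+2\cdot10^5/L}\le n^{1+3\cdot10^5/L}\le n^{1+C/\gamma}\le N.$$
Choose $t=\lfloor N/N_1\rfloor$. Then $N_0=n|\Gamma|$ satisfies $0.99N\le N_0\le N$.

*Construction.* Orient each subdividing path, and assign an orthogonal matrix $W_v\in\mathbb R^{n\times n}$ to each vertex $v$ as follows. The vertices $(w,j)$, and all vertices on the inner paths between them, receive $U_{\varphi_w}$. Call these vertices *regular*.

On a cross path from $(w,j)$ to $(w+s_j,j)$, we have
$$U_{\varphi_{w+s_j}}U_{\varphi_w}^T=H\Lambda_{\varphi_{w+s_j}+\varphi_w}H.$$
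By Lemma 4.2, this equals $Q_\ell\cdots Q_2Q_1$, where $Q_1=I$ and every $Q_i$ is orthogonal with at most $2^k\le d-1$ nonzeros per row and column. The vertex at distance $i$ along the path receives $Q_i\cdots Q_1U_{\varphi_w}$.

Let $A_0$ act on $x=(x_v)_{v\in\Gamma}\in\mathbb R^{N_0}$, with one block row for each oriented edge $v\to v'$:
$$(A_0x)_{v\to v'}=x_{v'}-W_{v'}W_v^Tx_v .$$

*Sparsity.* Each row has at most $1+(d-1)=d$ nonzeros. The same bound holds for each column that belongs to an interior vertex of a path. A vertex $(w,j)$ meets at most four edges, and its block in each of them is $\pm I$ because $Q_1=I$. Its columns thus have at most $4\le d$ nonzeros.

*Spectrum.* With $g_v=W_v^Tx_v$ we have
$$\|A_0x\|^2=\sum_{v\to v'}\|g_{v'}-g_v\|^2 .$$
So $A_0^TA_0$ is orthogonally similar to $n$ copies of the Laplacian of $\Gamma$. By Lemma 4.1 and (4.2), $A_0\in\mathcal A(N_0,d,\kappa)$ and
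$$\mathcal N(A_0)=\{(W_vg)_{v\in\Gamma}:g\in\mathbb R^n\}.$$
Let $A=A_0\oplus\|A_0\|I_{N-N_0}$. Then $A\in\mathcal A(N,d,\kappa)$, and its null vectors are those of $A_0$ padded with zeros.

*Density.* There are at least three inner paths for each cross path, so at least three quarters of the vertices are regular. Each $w\in\Omega$ accounts for the same number of regular vertices. For $x=(W_vg)_v$ we have $\|x\|=|\Gamma|^{1/2}\|g\|$, and flatness gives
$$\|x\|_1\ge\tfrac34|\Gamma|\,\mathrm E_w\|U_{\varphi_w}g\|_1\ge\tfrac34\cdot0.55\sqrt{N_0}\,\|x\|\ge\tfrac25\sqrt N\,\|x\|.$$
This proves (4.1).

Finally, let $x$ be an $\varepsilon$-null vector, and put $f=Px/\|Px\|$. The distance from $f$ to the line spanned by $x$ is at most $\varepsilon$. Hence the entries of $f$ outside the support of $x$ have norm at most $\varepsilon$, and
$$\tfrac25\sqrt N\le\|f\|_1\le\sqrt{\operatorname{nnz}(x)}+\varepsilon\sqrt N .$$
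This gives the bound for vectors. Applying it to each column gives the bound for bases. ∎

The spectrum of $A_0$ gives no sign of this density. The direct sum of $n$ incidence matrices of $\Gamma$ has the same singular values and at most four nonzeros per row and column. Its null space has an exact orthonormal basis with only $N_0$ nonzeros.

### 4.3. Consequences for LSQRNS and LSQRNV

Let $s(N,d,\kappa,\varepsilon)$ be the maximum, over all $A\in\mathcal A(N,d,\kappa)$ of positive nullity, of the least number of nonzeros in an $\varepsilon$-basis.

**Theorem 4.4.** *Let $d\ge4$, $\kappa\ge\kappa_0$, $\gamma=\kappa\log d$, and $0<\varepsilon<2/5$. For all $N$ sufficiently large in terms of $d$ and $\kappa$,*
$$\frac12\Big(\frac25-\varepsilon\Big)^2N^{2-\frac C{\gamma+C}}\ \le\ s(N,d,\kappa,\varepsilon)\ \le\ \frac{4(d^2+2)}{\varepsilon}\,N^{2-\frac1{\gamma+1}} .$$

*Proof.* The upper bound follows from Theorem 2.2. For the lower bound, apply Theorem 4.3 with the largest power of two $n\le N^{\gamma/(\gamma+C)}$. ∎

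On the matrices of Theorem 4.3, with $\varepsilon<2/5$ fixed, any algorithm that lists the nonzeros of an $\varepsilon$-basis needs $\Omega(Nn)$ storage and time. This includes direct methods with full access to $A$, and it does not assume that the basis is orthonormal. The storage of LSQRNS is therefore optimal there up to a constant factor.

For fixed $d$, $\kappa$, and tolerance, $n$ runs of LSQRNV cost $O(Nn\log N)$ operations by (2.1), provided the tangents of the starting angles are polynomially bounded in $N$. This part of LSQRNS is then optimal up to a logarithmic factor. Our bound does not show that the $O(Nn^2)$ cost of orthogonalization is necessary.

**Remark 4.5.** The nullity in Theorem 4.3 cannot be much larger. Fix $d$, $\kappa$, and $\varepsilon$. If all $\varepsilon$-null vectors have $\Omega(N)$ nonzeros, then (2.3) forces $n=O(N^{1-2/\gamma})$.

The exponent in (2.3) also has the right order when $N/n$ is fixed and $N\to\infty$. Under the hypotheses of Theorem 4.3, take its matrix with nullity $n_*$ and $N_*=\lceil n_*^{1+C/\gamma}\rceil$ columns, and form a direct sum of any number of copies. Then $N/n\le2n_*^{C/\gamma}$. Any $\varepsilon$-null vector of the sum has a block that is an $\varepsilon$-null vector of one copy. It thus has at least
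$$\big(\tfrac25-\varepsilon\big)^2N_*\ge\big(\tfrac25-\varepsilon\big)^2\Big(\frac N{2n}\Big)^{\gamma/C}$$
nonzeros. In the worst case, LSQRNV from a suitable coordinate vector therefore gives a sparsest approximate null vector up to a constant factor in the exponent.

**Remark 4.6.** The condition number can be brought arbitrarily close to one by enlarging $d$. Given $\delta>0$, choose $\kappa_1\ge\kappa_0$ with $C/(\kappa_1\log4)<\delta$. For large $N$, Theorem 4.3 gives $A_1\in\mathcal A(N,4,\kappa_1)$ that has nullity at least $N^{1-\delta}$ and satisfies (4.1). The matrix
$$I-\big(I-A_1^TA_1/\|A_1\|^2\big)^j$$
has the same null space, at most $16^j$ nonzeros per row and column, and nonzero singular values in $[1-e^{-j/\kappa_1^2},1]$. Thus, for every $\kappa>1$ and $\delta>0$, examples of nullity at least $N^{1-\delta}$ exist with $d$ independent of $N$.

## 5. Conclusions

For fixed $d\ge4$, $\kappa\ge\kappa_0$, and $\varepsilon<2/5$, we showed that a sparsest $\varepsilon$-basis has $N^{2-\Theta(1/(\kappa\log d))}$ nonzeros in the worst case as $N\to\infty$. Up to a nullity of $N^{1-O(1/(\kappa\log d))}$, the dense output of LSQRNS cannot in general be reduced by more than a constant factor. For nullities closer to $N$, polynomial filtering of coordinate vectors yields a smaller basis.

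Three questions remain open here. The absolute constants in the two exponents are far apart. The bases of Theorem 2.2 are not orthonormal, and we have not given a subquadratic algorithm for selecting their columns. Finally, our lower bounds count the entries of an explicitly stored basis, and they do not cover factored or matrix-free representations.
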